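\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\lm}{\lambda^{\max}}
\newcommand{\Pp}{P_{\mathrm{peak}}}

\begin{document}

\title{Optimal CSI Feedback Selection in Small Cell Networks with I.I.D.\ Fading and Time Average QoS Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To minimize transmit power under time average quality of service (QoS) constraints, a multi-antenna base station with limited feedback must choose, in every slot, which $B$ of $M$ users report their channels. Lakshminarayana, Assaad and Debbah stated that a greedy rule solves this selection problem optimally. We show that their rule can be suboptimal, and even unstable, and we replace it by one that is provably optimal. We assume that the normalized fading and its reports are i.i.d.\ across links and slots, and that the fading has identity correlation matrix. The reports may be quantized or noisy. Our rule needs $B+1$ evaluations of the objective if the peak normalized channel gain is at most twice the smallest QoS scaling factor in the cell. For every fading law, it needs at most $(B+2)^{L+1}$ evaluations, where $L$ is the number of distinct scaling factors in the cell. For unrestricted scaling factors, $n^{O(n)}M^3$ evaluations give a normalized additive error of $3/n$. When the fading law is part of the input, polynomial dependence on $n$ is impossible unless $\mathrm{P}=\mathrm{NP}$. Under strict feasibility and a fourth moment condition, the exact rule yields excess power $O(1/V)$ and average queue-length $O(V)$, also with delayed information exchange.
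\end{abstract}

\section{Introduction}

Delay tolerant traffic lets a small cell network save power by waiting for good channels. Lakshminarayana, Assaad and Debbah \cite{LAD} formulated this as power minimization under time average QoS constraints and solved it by Lyapunov optimization \cite{Neely}. With full local channel state information (CSI), each small cell base station (SCBS) only has to solve a few eigenvalue problems per slot.

Limited feedback makes the problem combinatorial. An SCBS must choose $B$ of the $M$ user terminals (UTs) before it sees any channel, and a report is useful in two ways. The SCBS can steer a beam towards the reporting UT, or it can steer away from that UT while serving another one. The UT that is served need not have reported at all.

The main theorem of \cite{LAD}, Theorem 4 there, states that a greedy algorithm, $AlgF$, finds the best choice with $2B$ evaluations of the objective. The power and queue-length guarantee under limited feedback \cite[Corollary 5]{LAD} rests on it. The proof uses both $\E[\g\g^H]=\I$ and $\lm(\g\g^H)=1$ for the normalized channel $\g$. Together these force $\g\g^H=\I$ almost surely, which means one antenna and a constant channel gain. Section~\ref{sec:example} shows that both statements fail with two antennas. The purpose of this paper is to obtain optimality for fading multi-antenna channels, and to determine what it costs.

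\subsection*{Related Work}

Gopalan, Caramanis and Shakkottai \cite{GCS} studied scheduling when only a subset of scalar channels can be observed. They identified cases, such as symmetric channels, in which the subset can be chosen from the queue-lengths alone. Longest-queue feedback arises for multi-user MIMO in \cite{ChenLau}. The idea of enumerating how many of the longest queues to take from each group of users is used for full-duplex probing in \cite{Qian}. Imperfect CSI is handled through conditional expectations in \cite{SCN}, and we do the same. None of these works treats the interference-coupled eigenvalue objective of \cite{LAD}, and we know of no later solution for it.

The closest algorithmic problem is non-adaptive ProbeMax, in which one selects $B$ independent scalar random variables to maximize their expected maximum. It is NP-hard \cite{GGM,CHL}, and it has approximation schemes \cite{CHL}, including efficient ones \cite{MNPR,SS}; see \cite{Liu} for more general constraints. These results do not apply here, because one report changes the value of serving every UT. Our objective is not even submodular (Section~\ref{sec:example}). We do borrow from \cite{MNPR} the device of sorting items within types and rounding the number chosen from each type geometrically. Encoding a graph by rare pairs of values also appears there, for a different objective.

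The $[O(1/V),O(V)]$ tradeoff itself can be improved under conditions on the dual function \cite{HN,CLG}. Those methods take a solver for the per-slot problem as given. The present paper supplies such a solver and leaves the order of the tradeoff unchanged.

\subsection*{Summary and Contributions}

All results concern the model of Section~\ref{sec:model}, in which the normalized channels and their reports are i.i.d.\ across links and slots. It contains the perfect feedback model of \cite{LAD}, as well as quantized feedback, which was left open there. Let $X_{\max}$ be the peak normalized channel gain, $\nu_{\min}$ the smallest QoS scaling factor in the cell, and $L$ the number of distinct scaling factors in the cell.

\begin{itemize}
\item \textbf{An exact algorithm.} Some optimal set is obtained by taking $B+1$ UTs that are closed under a dominance order and leaving one out. This gives a list of at most $(B+2)^{\min\{r_0,L+1\}}$ candidates, where $r_0\le\max\{1,\lceil X_{\max}/\nu_{\min}\rceil-1\}$ (Theorem~\ref{thm:exact}). If $X_{\max}\le2\nu_{\min}$, there are only $B+1$ candidates.
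\item \textbf{An approximation scheme.} For arbitrary scaling factors, a list of $n^{O(n)}M^3$ candidates contains a set with normalized additive error at most $3/n$. The list depends neither on the fading law nor on the number of antennas (Theorem~\ref{thm:approx}).
\item \textbf{Lower bounds.} When the fading law is part of the input, the dependence on $n$ cannot be polynomial unless $\mathrm{P}=\mathrm{NP}$. Under the exponential time hypothesis, the exponent of the running time cannot be $o(X_{\max}/\nu_{\min})$. Both bounds hold for one cell with two antennas (Theorem~\ref{thm:hard}).
\item \textbf{Network performance.} Under strict feasibility and a fourth moment condition, the exact algorithm attains bounds of the form announced in \cite[Corollary 5]{LAD}, with imperfect reports and delayed queue-lengths together (Corollary~\ref{cor:net}).
\end{itemize}

Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:exact} and~\ref{sec:approx} treat exact and approximate selection, and Section~\ref{sec:net} gives the network guarantee. Section~\ref{sec:example} compares the new rule with $AlgF$, and Section~\ref{sec:concl} concludes. Proofs are in Appendices A to D.

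\emph{Notations:} Vectors and matrices are in boldface. For a Hermitian matrix, $\lm(\cdot)$ is the largest eigenvalue and $\|\cdot\|$ is the spectral norm. We write $x^+=\max\{x,0\}$. A bar denotes the time average of an expectation, taken as a $\limsup$ for powers and queue-lengths and as a $\liminf$ for the QoS metric.

\section{System Model}\label{sec:model}

There are $N$ cells with $K$ single antenna UTs each, and $M=NK$. UT $u$ belongs to cell $i(u)$. Every SCBS has $N_t$ antennas. In slot $t$, the channel from SCBS $i$ to UT $u$ is $\h_{i,u}[t]=\sqrt{\sigma_{i,u}}\,\g_{i,u}[t]$, where $\sigma_{i,u}$ is the path gain. If $\w_u$ is the beamformer for UT $u$, then SCBS $i$ spends power $P_i=\sum_{u:i(u)=i}\|\w_u\|^2\le\Pp$. The QoS metric of \cite{LAD} is
\[
\gamma_u=|\w_u^H\h_{i(u),u}|^2-\nu_u\Big(\sum_{v\ne u}|\w_v^H\h_{i(v),u}|^2+N_0\Big),
\]
with scaling factor $\nu_u\ge0$ and noise power $N_0$. The aim is to minimize $\sum_i\bar P_i$ subject to $\bar\gamma_u\ge\lambda_u$ for all $u$, where $\lambda_u\ge0$. The constraints are tracked by the virtual queues
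\begin{equation}\label{eq:queue}
Q_u[t+1]=(Q_u[t]-\mu_u[t])^++A_u[t],\qquad Q_u[t]=0\ \text{ for } t\le0,
\end{equation}
where $\mu_u=|\w_u^H\h_{i(u),u}|^2$ and $A_u=\mu_u-\gamma_u+\lambda_u\ge0$.

\subsection{CSI Feedback Model}

At the start of a slot, without knowing the current channels, SCBS $i$ polls a set of at most $B$ UTs, where $1\le B<M$. A polled UT $u$ returns a report $y_{i,u}[t]$. The pairs $(\g_{i,u}[t],y_{i,u}[t])$ are i.i.d.\ over links and slots, and $\E[\g\g^H]=\I$. Put
\[
\X=\E[\g\g^H\mid y],\qquad X_{\max}=\operatorname{ess\,sup}\|\X\|\in[1,\infty].
\]
Then $\X$ is positive semidefinite and $\E\X=\I$. Perfect feedback is the case $y=\g$, in which $\X=\g\g^H$.

Beamformers may depend on the past and on the reports received in the current slot. Let $P'_{\inf}$ be the infimum of $\sum_i\bar P_i$ over all such policies that meet the QoS constraints, including randomized and centralized ones.

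\subsection{The Feedback Selection Problem}

Fix an SCBS $i$, a vector of queue-lengths and a parameter $V>0$. Define the signal and interference weights
\[
a_u=Q_u\sigma_{i,u}\mathbf 1_{\{i(u)=i\}},\qquad c_u=\nu_uQ_u\sigma_{i,u},\qquad a_{\max}=\max_ua_u .
\]
Let $\X_1,\dots,\X_M$ be the independent copies of $\X$ on the links of this SCBS. For a polled set $S$, put $\hat\X_u=\X_u$ if $u\in S$ and $\hat\X_u=\I$ otherwise. Define
\begin{equation}\label{eq:Z}
Z_u=\lm\Big(a_u\hat\X_u-\sum_{v\ne u}c_v\hat\X_v\Big)-V,\qquad F(S)=\E\max\{0,Z_1,\dots,Z_M\}.
\end{equation}
UTs of other cells have $Z_u<0$, so they never attain the maximum.

Once the reports are in, the SCBS serves a UT with the largest $Z_u$, provided that this value is positive. It transmits at power $\Pp$ along a leading eigenvector of the matrix in \eqref{eq:Z}. We call this the \emph{eigenvector beamformer}. The feedback problem of \cite[Algorithm 3]{LAD} separates over the SCBSs, and up to the factor $\Pp$ each part is
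\begin{equation}\label{eq:problem}
F^*=\max_{|S|\le B}F(S).
\end{equation}
As in \cite{LAD}, we first measure complexity by the number of evaluations of the objective. Section~\ref{sec:sampling} accounts for the cost of an evaluation.

\section{Optimal CSI Feedback Selection}\label{sec:exact}

\subsection{Algorithm Design}

Label the UTs so that $c_1\ge\dots\ge c_M$, breaking ties by nonincreasing $a_u$. Say that $u$ \emph{dominates} $v$ if $u<v$ and $a_u\ge a_v$. This relation is transitive. A set is \emph{closed} if it contains every UT that dominates one of its members.

\begin{algorithm}[Leave-one-out selection with parameter $r\in\{1,\dots,M-B\}$]\label{alg:loo}
\leavevmode
\begin{itemize}
\item List the closed sets $T\subseteq\{1,\dots,B+r\}$ with $|T|=B+1$.
\item Take as candidates all sets $T\setminus\{b\}$ with $b\in T$.
\item Poll a candidate with the largest value of $F$.
\end{itemize}
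\end{algorithm}

The reason for leaving one UT out is that a UT with a long queue may be best served without a report. The feedback is then spent on the UTs that must be protected from it.

\subsection{Algorithm Performance Analysis}

The following lemma shows that one such exception is enough. For $b\notin S$, let
\[
G(S,b)=\E\max\big(\{0\}\cup\{Z_u:u\in S\cup\{b\}\}\big),\qquad U=V+\sum_{v\notin S\cup\{b\}}c_v .
\]
Thus $G(S,b)$ is the value of $S$ when $b$ is the only unpolled UT that may be served.

\begin{lemma}\label{lem:exchange}
The following hold for arbitrary nonnegative weights $a_u,c_u$.
\begin{enumerate}
\item[(i)] $F$ is nondecreasing under inclusion, and $F(S)=\max_{b\notin S}G(S,b)$ for $|S|<M$.
\item[(ii)] $G(S,b)$ is a function of $U$, of $(a_b,c_b)$ and of the unordered collection of pairs $(a_k,c_k)$, $k\in S$. For $k\in S$, it does not decrease when $a_k$ is increased, or when $(c_k,U)$ is replaced by $(c_k+\Delta,U-\Delta)$ with $\Delta\ge0$.
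\item[(iii)] Let $k\in S$ and $j\notin S\cup\{b\}$ satisfy $c_j\ge c_k$, and let $S'=(S\setminus\{k\})\cup\{j\}$. Then $G(S',b)\ge G(S,b)-\E Z_k^+$, where $Z_k$ is computed for $S$. If also $a_j\ge a_k$, then $G(S',b)\ge G(S,b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix A, Part I.
\end{proof}

Let $\nu_{\min}$ be the smallest scaling factor in cell $i$, and let $L$ be the number of distinct scaling factors in that cell. Put
\[
r_0=\min\big\{M-B,\ \max\{1,\lceil X_{\max}/\nu_{\min}\rceil-1\}\big\},
\]
with $r_0=M-B$ if $X_{\max}=\infty$ or $\nu_{\min}=0$.

\begin{theorem}\label{thm:exact}
In the model of Section~\ref{sec:model}, Algorithm~\ref{alg:loo} has the following properties.
\begin{enumerate}
\item[(a)] If $r\ge r_0$, it returns an optimal solution of \eqref{eq:problem}.
\item[(b)] The number of candidates is at most
\begin{equation}\label{eq:count}
\min\left\{\binom{B+r}{r},\ (B+1)\binom{B+L+1}{L}\right\}\le(B+2)^{\min\{r,L+1\}}.
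\end{equation}
They can be listed in time equal to the left side of \eqref{eq:count} times a polynomial in $M$. If $N=1$, then $L$ may be replaced by $L-1$.
\item[(c)] For every $r$, the returned set $S$ satisfies
\[
F^*-F(S)\le B\,a_{\max}\,\E\big(\|\X\|-(r+1)\nu_{\min}\big)^+ .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix A, Part II.
\end{proof}

Exhaustive search has $\binom MB$ candidates. Theorem~\ref{thm:exact} gives the following bounds, none of which grows with $M$.
\begin{center}
\begin{tabular}{l|l}
Setting & Evaluations sufficient for optimality\\\hline
$X_{\max}\le2\nu_{\min}$ & $B+1$\\
One cell, one scaling factor, any fading law & $B+1$\\
One scaling factor per cell, any fading law & $(B+1)(B+2)$\\
$L$ scaling factors per cell, any fading law & $(B+2)^{L+1}$\\
$X_{\max}\le(r+1)\nu_{\min}$ for an integer $r\ge1$ & $(B+1)^r$
\end{tabular}
\end{center}
The first row contains the conditions $X_{\max}=1$ and $\nu_u>1$ used in the proof of \cite[Theorem 4]{LAD}. In that row the rule is to take the $B+1$ largest values of $\nu_uQ_u\sigma_{i,u}$ and try leaving out each in turn.

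For Rayleigh fading with perfect feedback, $\E(\|\X\|-x)^+\le\E e^{(\|\g\|^2-x)/2}=2^{N_t}e^{-x/2}$. Hence, if $\nu_{\min}>0$, the loss in (c) decays exponentially in $r$, whatever the value of $L$.

\subsection{A Note on Evaluating the Objective}\label{sec:sampling}

Define
\[
\Lambda=\max\{1,\|\X_1\|,\dots,\|\X_B\|\},\qquad \Gamma=a_{\max}\,\E\Lambda .
\]
Since $Z_u\le a_u\|\hat\X_u\|$, we have $F^*\le\Gamma\le a_{\max}X_{\max}$.

Suppose that $F$ is replaced by an average of $s$ independent samples on each of $\ell$ candidates. Each average has variance at most $a_{\max}^2\E[\Lambda^2]/s$. The expected largest error is at most the square root of the sum of the variances. Choosing the best average therefore adds an expected loss of at most
\begin{equation}\label{eq:sampling}
2a_{\max}\sqrt{\ell\,\E[\Lambda^2]/s}.
\end{equation}
If $X_{\max}<\infty$, then $\E[\Lambda^2]\le X_{\max}(\E\Lambda)^2$, so $s\ge4\ell n^2X_{\max}$ makes this loss at most $\Gamma/n$.

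\section{Feedback Selection with Arbitrary Scaling Factors}\label{sec:approx}

The bound \eqref{eq:count} is large only when both $r_0$ and $L$ are large. This section gives an approximation scheme that covers this case, and shows that the case is hard.

\subsection{Algorithm Design}

\begin{algorithm}[Approximate selection with integer parameter $n\ge2$]\label{alg:approx}
If $a_{\max}=0$, poll any set. Otherwise proceed as follows.
\begin{itemize}
\item Round each $a_u$ down to the nearest of the values $0,\ a_{\max}/n,\ \dots,\ (n-1)a_{\max}/n$.
\item For each UT $b$, split the other UTs into $n$ groups by rounded weight, and sort each group by nonincreasing $c_u$. Let $R_l(p)$ be the sum of $c_u$ over the positions after $p$ in group $l$.
\item Run through all choices of
\begin{gather*}
\omega\in\{0\}\cup\{2^jc_v/n^2:\ 1\le v\le M,\ 0\le j\le\log_2M\},\qquad q_1,\dots,q_n\in\{0,\dots,2n^2\},\\
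d_1,\dots,d_n\in\mathcal D=\big(\{0\}\cup\{\lceil(1+1/n)^j\rceil:j\ge0\}\big)\cap[0,M],
\end{gather*}
where $j$ is an integer. Let $m_l$ be the least $m\ge0$ with $R_l(m)\le q_l\omega$. Form a candidate from the first $m_l+d_l$ UTs of each group $l$. Discard it if a group is too short or if it has more than $B$ members.
\item Poll a candidate with the largest value of $F$, computed with the original weights.
\end{itemize}
\end{algorithm}

\subsection{Algorithm Performance Analysis}

\begin{theorem}\label{thm:approx}
In the model of Section~\ref{sec:model}, Algorithm~\ref{alg:approx} generates $n^{O(n)}M^3$ candidates, each in polynomial time. The set $S$ that it returns satisfies
\[
F(S)\ge F^*-3\Gamma/n .
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Limits on the Complexity}

The exponential time hypothesis (ETH) says that, for some $c>0$, 3-SAT on $k$ variables cannot be solved in time $O(2^{ck})$.

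\begin{theorem}\label{thm:hard}
Consider instances of \eqref{eq:problem} with one cell, $N_t=2$, perfect feedback and all $\nu_u>1$. Let the entries of $\g$ be i.i.d., with a symmetric real law of finite support whose squared values and probabilities are rational and listed in the input. Given also an integer $n$, the task is to find $S$ with $|S|\le B$ and $F(S)\ge F^*-\Gamma/n$. Let $z$ be the sum of the input length, $X_{\max}$ and $n$, and let $\kappa=\lceil X_{\max}/\nu_{\min}\rceil$.
\begin{enumerate}
\item[(a)] Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm solves the task in time polynomial in $z$.
\item[(b)] Under ETH, no deterministic algorithm solves it in time $f(\kappa)z^{o(\kappa)}$, for any computable $f$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

The reduction is deterministic and checks the sets returned to it. It therefore also covers algorithms that succeed with probability at least $1/2$, under the randomized versions of the two hypotheses. By \eqref{eq:sampling} and Markov's inequality, Algorithm~\ref{alg:loo} with sampling is such an algorithm, and its running time is $z^{O(\kappa)}$. In this sense its exponent has the optimal order in $\kappa$.

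\section{Joint CSI Feedback and Transmission with Delayed Information Exchange}\label{sec:net}

\subsection{Algorithm Design}

\begin{algorithm}[Joint feedback and transmission]\label{alg:joint}
In slot $t$, each SCBS $i$ does the following.
\begin{itemize}
\item It forms the weights from $Q_u[t]$ for its own UTs and from $Q_u[t-\tau]$ for all other UTs, where $\tau\ge0$ is the backhaul delay. Call the resulting objective $F_{i,t}$.
\item It polls a set $S_i[t]$ chosen by Algorithm~\ref{alg:loo} or~\ref{alg:approx}, with exact or sampled evaluations.
\item It applies the eigenvector beamformer with the same weights, and updates its queues by \eqref{eq:queue}.
\end{itemize}
\end{algorithm}

\subsection{Algorithm Performance Analysis}

Say that the selection has \emph{loss at most $\eta$} if, for all $i$ and $t$,
\begin{equation}\label{eq:eta}
\Pp\,\E\big[F_{i,t}^*-F_{i,t}(S_i[t])\big]\le\eta\sum_{u:i(u)=i}\E Q_u[t].
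\end{equation}
Algorithm~\ref{alg:loo} with $r=r_0$ and exact evaluations has $\eta=0$. Let $\sigma_{\max}=\max_{i,u}\sigma_{i,u}$, so that $a_{\max}\le\sigma_{\max}\sum_{u:i(u)=i}Q_u$. Then Algorithm~\ref{alg:approx} has $\eta=3\Pp\sigma_{\max}\E\Lambda/n$. By \eqref{eq:sampling}, sampling adds at most $2\Pp\sigma_{\max}\sqrt{\ell\,\E[\Lambda^2]/s}$ to either value.

\begin{corollary}\label{cor:net}
Assume that $\E\|\g\|^4<\infty$, and that some policy obeying the feedback constraint achieves $\bar\gamma_u\ge\lambda_u+\epsilon$ for all $u$, where $\epsilon>0$. If the selection has loss at most $\eta<\epsilon$, then Algorithm~\ref{alg:joint} meets all QoS constraints, and
\begin{align*}
\sum_u\bar Q_u&\le\frac{C+VN\Pp}{\epsilon-\eta},\\
\sum_i\bar P_i&\le P'_{\inf}+\frac CV+\frac{\eta}{\epsilon-\eta}\Big(\frac CV+N\Pp\Big).
\end{align*}
Here $C=MD^2(\frac12+2N\tau)$, and the constant $D$, defined in \eqref{eq:D}, does not depend on $V$, $\tau$ or $\eta$.
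\end{corollary}
\begin{proof}
See Appendix D, Part I.
\end{proof}

With $\eta=0$, the excess power is at most $C/V$. For a fixed network, Algorithm~\ref{alg:loo} with $r=r_0$ and $s$ of order $V^2$ samples has $\eta=O(1/V)$. It thus keeps the $[O(1/V),O(V)]$ tradeoff without computing any expectation exactly.

\section{Comparison with Greedy Selection}\label{sec:example}

Take one cell with $K=2$, $N_t=2$, $B=1$, unit path gains and perfect feedback. Let the entries of $\g$ be independent and uniform on the unit circle, so that $\|\g\|^2=2$. Give both UTs the same target $\lambda$ and the same scaling factor $\nu>2$. This system satisfies the modelling assumptions of \cite{LAD}. In a single cell, $AlgF$ polls the UTs with the largest $Q_u\sigma_{i,u}$, so here it polls the longer queue.

From \eqref{eq:Z},
\[
F(\{1\})=\big(\max\{2Q_1-\nu Q_2,\ Q_2\}-V\big)^+,\qquad F(\{2\})=\big(\max\{2Q_2-\nu Q_1,\ Q_1\}-V\big)^+ .
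\]
At $(Q_1,Q_2)=(2V,V)$, $AlgF$ obtains $(3-\nu)^+V$, whereas the optimum is $V$. The optimal action polls the shorter queue and serves the longer one in the orthogonal direction. The loss persists over time.

\begin{proposition}\label{prop:unstable}
In this system, let $\rho=\lambda+\nu N_0$ and suppose that $2\Pp/(\nu+2)<\rho<\Pp/2$. Then the QoS constraints are feasible with slack $\epsilon=\Pp/2-\rho$. For every $V>0$, under $AlgF$ with the eigenvector beamformer, $\E[Q_1[t]+Q_2[t]]$ grows at least linearly in $t$.
\end{proposition}
\begin{proof}
See Appendix D, Part II.
\end{proof}

By Corollary~\ref{cor:net}, Algorithm~\ref{alg:loo} stabilizes every load $\rho<\Pp/2$. The fraction of this range that $AlgF$ can stabilize is at most $4/(\nu+2)$. This is one third at $\nu=10$, and it tends to zero as $\nu$ grows.

A similar system shows that $F$ need not be submodular. Take three UTs and three antennas, with $\nu\ge3$ and all queues equal to $2V$. Then $F(\emptyset)=F(\{1\})=F(\{2\})=0$, but $F(\{1,2\})\ge V$.

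\section{Conclusion}\label{sec:concl}

For fading that is i.i.d.\ across links, an optimal feedback set follows a dominance order with at most one exception. This gives an exact algorithm with polynomially many evaluations when either the number of scaling factors or the ratio $X_{\max}/\nu_{\min}$ is bounded, and an additive approximation scheme in general. The exact algorithm restores the power and queue-length guarantees sought in \cite{LAD} and extends them to imperfect reports.

The lower bounds use a fading law that depends on the instance. They leave open the complexity of exact selection for Rayleigh fading with unrestricted scaling factors. We also do not know whether Theorem~\ref{thm:approx} has a multiplicative version.

\section*{Appendix A: Optimal Selection}

\subsection*{Part I: Proof of Lemma~\ref{lem:exchange}}

(i) The quantity $\max\{0,Z_1,\dots,Z_M\}$ is convex in each $\hat\X_u$. Since $\X_u$ is independent of the other matrices and has mean $\I$, Jensen's inequality gives $F(S\cup\{u\})\ge F(S)$. For $u\notin S$,
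\[
Z_u=a_u+c_u-V+\lm\Big(-\sum_vc_v\hat\X_v\Big).
\]
So an unpolled UT $b$ with the largest $a_b+c_b$ has the largest $Z_u$ among unpolled UTs in every realization. Hence $F(S)=G(S,b)$ for this $b$. Clearly $F(S)\ge G(S,b)$ for every $b\notin S$.

(ii) For $u\in S\cup\{b\}$,
\[
Z_u=\lm\Big(a_u\hat\X_u-\sum_{v\in(S\cup\{b\})\setminus\{u\}}c_v\hat\X_v\Big)-U .
\]
The first assertion follows because the $\X_k$ are i.i.d. Monotonicity in $a_k$ follows because $\X_k\succeq0$.

For the last assertion, hold $c_k+U$ fixed and regard $x=c_k\ge0$ as a variable. Condition on all matrices other than $\X_k$. The quantity inside the expectation defining $G$ is $\max\{Z_k(x),\psi(x)\}$, where
\[
\psi(x)=\max\Big\{0,\ \max_{u\in(S\cup\{b\})\setminus\{k\}}\lm\big(\mathbf B_u+x(\I-\X_k)\big)\Big\}
\]
and the Hermitian matrices $\mathbf B_u$ depend on neither $x$ nor $\X_k$.

We have $Z_k(x+\Delta)=Z_k(x)+\Delta$. We also have $\psi(x+\Delta)-\psi(x)\le\Delta$, because $\I-\X_k\preceq\I$. Both arguments of the maximum therefore change by at least $\psi(x+\Delta)-\psi(x)$, so
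\begin{equation}\label{eq:pointwise}
\max\{Z_k(x+\Delta),\psi(x+\Delta)\}-\max\{Z_k(x),\psi(x)\}\ge\psi(x+\Delta)-\psi(x).
\end{equation}

We finish with the standard dilation argument for the convex order (see \cite{ShSh}). Since $\psi(x)$ is convex in $\X_k$ and $\E\X_k=\I$, Jensen's inequality gives $\E\psi(x)\ge\psi(0)$. The function $x\mapsto\E\psi(x)$ is convex and is minimized at $0$, so it is nondecreasing on $[0,\infty)$. The right side of \eqref{eq:pointwise} thus has nonnegative expectation.

(iii) Passing from $S$ to $S'$ replaces $(a_k,c_k)$ by $(a_j,c_j)$ and $U$ by $U-(c_j-c_k)$. If $a_j\ge a_k$, then (ii) gives $G(S',b)\ge G(S,b)$. In general, first set $a_k$ to zero. This changes only $Z_k$, so it lowers $G(S,b)$ by at most $\E Z_k^+$, and it leaves $G(S',b)$ unchanged. The previous case then applies. \hfill$\square$

\subsection*{Part II: Proof of Theorem~\ref{thm:exact}}

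Write $\mathcal W=\{1,\dots,B+r\}$. By Lemma~\ref{lem:exchange}(i), there are $S$ and $b\notin S$ with $|S|=B$ and $G(S,b)=F^*$. We turn $S$ into a candidate while keeping $b$ fixed.

\emph{Step 1: moving into $\mathcal W$.} Suppose that some $k\in S$ lies outside $\mathcal W$. Then at least $r+1\ge2$ members of $\mathcal W$ are unpolled. Each of them has interference weight at least $c_k$. Moreover $c_k\ge\nu_{\min}a_k$, since $c_k=\nu_ka_k$ in cell $i$ and $a_k=0$ elsewhere. By \eqref{eq:Z},
\[
Z_k\le a_k\big(\|\X_k\|-(r+1)\nu_{\min}\big).
\]
One of these unpolled UTs, say $j$, differs from $b$. By Lemma~\ref{lem:exchange}(iii), replacing $k$ by $j$ loses at most $a_{\max}\E(\|\X\|-(r+1)\nu_{\min})^+$. After at most $B$ replacements, $S\subseteq\mathcal W$.

\emph{Step 2: respecting dominance.} While some $k\in S$ is dominated by some $j\notin S\cup\{b\}$, replace $k$ by $j$. This does not lower $G$, by Lemma~\ref{lem:exchange}(iii), and it keeps $S$ inside $\mathcal W$. The sum of the labels in $S$ falls each time, so the process ends. At the end, every UT that dominates a member of $S$ lies in $S\cup\{b\}$.

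\emph{Step 3: $S$ is a candidate.} If $b$ dominates a member of $S$, then $b\in\mathcal W$, and $S\cup\{b\}$ is closed by transitivity. Otherwise $S$ itself is closed. In that case let $u$ be the least label outside $S$. Then $u\le B+1$, and $S\cup\{u\}$ is closed. In both cases $S$ is a candidate.

Since $F(S)\ge G(S,b)$, this proves (c). If $r\ge r_0$, then either $r=M-B$ and Step 1 is not needed, or $(r+1)\nu_{\min}\ge X_{\max}$ and Step 1 loses nothing. This proves (a).

For (b), every candidate is a $B$-subset of $\mathcal W$, which gives the first bound. Next, the UTs of cell $i$ that share a scaling factor are totally ordered by dominance. If that factor is positive, their weights $a_u$ and $c_u$ are proportional. If it is zero, the tie-breaking rule orders them. The UTs of other cells are also totally ordered, since they all have $a_u=0$.

The UTs thus form at most $L+1$ chains, or $L$ chains if $N=1$. A closed set meets each chain in an initial segment, so it is determined by the segment lengths. There are at most $\binom{B+L+1}{L}$ vectors of lengths with sum $B+1$, and each gives at most $B+1$ candidates. The inequality in \eqref{eq:count} follows from $\binom{p+k}{k}\le(p+1)^k$. To list the candidates, enumerate either the $(B+1)$-subsets of $\mathcal W$ or the vectors of lengths, and test each resulting set. \hfill$\square$

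\section*{Appendix B: Proof of Theorem~\ref{thm:approx}}

\subsection*{Part I: The Number of Candidates}

There are $M$ choices of $b$ and at most $3M(1+\ln M)$ choices of $\omega$. Also $|\mathcal D|\le2n(1+\ln M)$. Using $x^k\le k!\,e^x$ for $x\ge0$, the number of candidates is at most
\[
3M^2(6n^3)^n(1+\ln M)^{n+1}\le3e\,(n+1)!\,(6n^3)^nM^3=n^{O(n)}M^3 .
\]

\subsection*{Part II: The Error Bound}

If $a_{\max}=0$, then $F$ vanishes, so assume $a_{\max}>0$. Rounding lowers each $Z_u$ by an amount between $0$ and $a_{\max}\|\hat\X_u\|/n$. It therefore lowers $F(S)$ by an amount between $0$ and $\Gamma/n$ whenever $|S|\le B$. From now on we use the rounded weights, keeping the original $a_{\max}$ and $\Gamma$. It suffices to find a candidate within $2\Gamma/n$ of the optimum for these weights.

By Lemma~\ref{lem:exchange}(i) and (iii), there is an optimal pair $(S^*,b)$ in which $S^*$ consists of the first $p_l$ UTs of each group $l$. Put $R=\sum_lR_l(p_l)$. If $R=0$, take $\omega=0$ and all $q_l=0$. Otherwise, let $c_v$ be the largest single weight in the sum $R$. Then $c_v\le R\le Mc_v$, so one of the enumerated values of $\omega$ satisfies $n^2\omega\le R<2n^2\omega$. Take this $\omega$ and $q_l=\lceil R_l(p_l)/\omega\rceil\le2n^2$.

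In both cases $m_l\le p_l$ and $R_l(m_l)-R_l(p_l)\le\omega$. Call the UTs in positions $m_l+1,\dots,p_l$ \emph{light}. The total interference weight $\Delta$ of the light UTs of all groups satisfies
\[
\Delta\le n\omega\le R/n .
\]
Let $d_l$ be the largest member of $\mathcal D$ not exceeding $p_l-m_l$. Then $d_l\ge(1-1/n)(p_l-m_l)$. The resulting candidate $\hat S$ is obtained from $S^*$ by deleting at most a fraction $1/n$ of the light UTs of each group.

Let $Z'_u$ and $G'$ refer to the modified problem in which every light UT has $c_u=0$ and $V$ is replaced by $V+\Delta$. We make three comparisons.

\emph{First, $G'(S^*,b)\ge G(S^*,b)-\Gamma/n$.} For the polled set $S^*$ we have $Z'_u\ge Z_u-\Delta$. So the loss is at most $\Delta\Pr(\mathcal A)$, where $\mathcal A$ is the event that $Z_u>0$ for some $u\in S^*\cup\{b\}$. For such $u$ we have $Z_u\le a_u\|\hat\X_u\|-R$. On $\mathcal A$, therefore,
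\[
R\le a_{\max}\max\big\{1,\ \max_{k\in S^*}\|\X_k\|\big\}.
\]
Hence $R\Pr(\mathcal A)\le\Gamma$, and so $\Delta\Pr(\mathcal A)\le\Gamma/n$.

\emph{Second, $G'(\hat S,b)\ge G'(S^*,b)-\Gamma/n$.} In the modified problem, removing a light UT from the polled set changes no other $Z'_u$. In each realization for $S^*$, divide the value $(\max_{u\in S^*\cup\{b\}}Z'_u)^+$ equally among the maximizing UTs. The expected shares are nonnegative and sum to $G'(S^*,b)\le\Gamma$. Light UTs of the same group have identical weights, so they have equal expected shares. The deleted UTs thus have total expected share at most $\Gamma/n$. In every realization, the value for $\hat S$ is at least the sum of the remaining shares, which proves the claim.

\emph{Third, $G(\hat S,b)\ge G'(\hat S,b)$.} For the pair $(\hat S,b)$, the modified problem has $U=V+\Delta+R$. The unmodified problem is recovered by moving the weight $c_k$ of each light $k\in\hat S$ from $U$ back to UT $k$. Lemma~\ref{lem:exchange}(ii) applies to each move.

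Together these give $F(\hat S)\ge G(\hat S,b)\ge G(S^*,b)-2\Gamma/n$. \hfill$\square$

\section*{Appendix C: Proof of Theorem~\ref{thm:hard}}

Deciding whether a graph on $M$ vertices has an independent set of size $r$ is NP-complete. Under ETH, it cannot be done in time $f(r)M^{o(r)}$ for any computable $f$ (\cite{CHKX}; see \cite[Theorem 14.21]{Cygan}). We reduce from this problem. We may assume that $2\le r\le M-2$ and that $M$ exceeds an absolute constant, since the other cases can be decided directly. All constants in $O(\cdot)$ below are absolute.

The UTs are the vertices, and $B=M-r$. We arrange that the $r$ unpolled UTs of a good solution form an independent set.

\subsection*{Part I: Encoding the Graph in One Distribution}

Put $x_v=v+2Mv^2$ and $R=3M^3$, so that $0<x_v\le R$. This is a Sidon sequence of the type used in \cite{ET}. Indeed, $x_u+x_v=x_{u'}+x_{v'}$ forces $u+v=u'+v'$ and $u^2+v^2=u'^2+v'^2$, and hence $\{u,v\}=\{u',v'\}$.

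Number the edges $1,\dots,E$, and define
\[
\mathcal P=\{3Re-x_v:\ v\text{ is an endpoint of edge }e\},\qquad m=3R(E+1)\le9M^5 .
\]
Let $\iota$ be the indicator function of $\mathcal P+m\mathbb Z$, and let $\chi(d)=\sum_{p=0}^{m-1}\iota(p)\iota(p+d)$. The function $\chi$ is even. We claim that, for $j\ne k$,
\begin{equation}\label{eq:chi}
\chi(x_j-x_k)=\mathbf 1_{\{jk\text{ is an edge}\}}.
\end{equation}
The left side counts the solutions of $3R(e-e')-x_v+x_{v'}\equiv x_j-x_k\pmod m$, where $v$ is an endpoint of $e$ and $v'$ is an endpoint of $e'$. The two sides differ by less than $m$, so they are equal. Since $|x_j-x_k+x_v-x_{v'}|<2R$, we get $e=e'$. The Sidon property then gives $v=k$ and $v'=j$, which proves \eqref{eq:chi}.

Set
\[
W=mM^{12},\qquad\theta=W^{-4},\qquad\delta=W^{-7}.
\]
Let $\zeta(p)=\iota(p+1)-\iota(p)$. This function takes values in $\{-1,0,1\}$ and sums to zero over a period. So $\Pr(\xi=p)=(1+\zeta(p))/W$ defines a law on $\{0,\dots,W-1\}$. For an independent copy $\xi'$ of $\xi$, put $\phi(d)=\E|d+\xi-\xi'|$.

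Write $\partial^2f(d)=f(d+1)-2f(d)+f(d-1)$. Expanding the product gives $\sum_{p=0}^{m-1}\zeta(p)\zeta(p+d)=-\partial^2\chi(d)$. For integers $|d|\le R$,
\begin{align*}
\partial^2\phi(d)=2\Pr(\xi'-\xi=d)&=\frac2{W^2}\sum_{p=0}^{W-1}(1+\zeta(p))(1+\zeta(p+d))+O(R/W^2)\\
&=\frac2W\Big(1-\frac{\partial^2\chi(d)}m\Big)+O(R/W^2).
\end{align*}
The error accounts for the at most $R$ terms in which $p+d$ is out of range.

The even function $\phi(d)-(d^2-2\chi(d)/m)/W$ therefore has second differences $O(R/W^2)$ on $|d|\le R$. By evenness, its first difference at $0$ is half of its second difference there. Summing twice gives
\begin{equation}\label{eq:phi}
\phi(d)=\phi_0+\frac1W\Big(d^2-\frac{2\chi(d)}m\Big)+O(R^3/W^2),\qquad|d|\le R,
\end{equation}
where $\phi_0$ does not depend on $d$.

Now let $Y=1+\theta(\xi-\E\xi)\in[\frac12,\frac32]$ and $\alpha_j=1+\theta x_j\in[1,\frac32]$. Define $Y'$ from $\xi'$ in the same way. Then
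\[
\alpha_jY-\alpha_kY'=\theta(x_j-x_k+\xi-\xi')+O(\theta^2RW).
\]
By \eqref{eq:chi} and \eqref{eq:phi}, the numbers $D_{jk}=\E|\alpha_jY-\alpha_kY'|$, $j\ne k$, satisfy
\begin{equation}\label{eq:Djk}
D_{jk}=\theta\phi_0+\frac\theta W\Big((x_j-x_k)^2-\frac2m\mathbf 1_{\{jk\text{ is an edge}\}}+O(R^3/W+\theta RW^2)\Big).
\end{equation}

\subsection*{Part II: The Feedback Instances}

Let each entry of $\g$ be $0$ with probability $1-\delta$. Otherwise let it be $\pm\sqrt{Y/\delta}$, with a fair sign and a fresh copy of $Y$. Then $\E[\g\g^H]=\I$ and $X_{\max}\le3/\delta$. Put
\[
\pi_k=\delta^k(1-\delta)^{2B-k},\qquad\ell_0=2B\pi_1+B^2\pi_2,\qquad\ell_1=2\pi_1+(B+1)\pi_2,\qquad D_j=\sum_{k\ne j}D_{jk}.
\]
We build one instance for each integer $y\in[0,MR]$. It has unit path gains, $V=1/8$, $Q_j=a_j=\delta\alpha_j$ and $\nu_j=c_j/a_j$, where
\begin{equation}\label{eq:cj}
c_j=\frac1{16r}-\frac1{\ell_0}\Big(\ell_1\theta x_j+\pi_2D_j-\frac{\pi_2\theta}W(rx_j^2-2yx_j)\Big).
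\end{equation}
We have $\ell_1\le\ell_0$, $\pi_2\le\delta\ell_0$, $D_j\le3M$ and $(\theta/W)|rx_j^2-2yx_j|\le1$. Hence
\[
\Big|c_j-\frac1{16r}\Big|\le\theta R+\delta(3M+1)\le\frac1{32r}.
\]
It follows that
\[
\nu_j\ge\frac1{48r\delta}>1,\qquad\kappa\le144r,\qquad\Gamma\le a_{\max}X_{\max}\le\frac92 .
\]
All the input data are rational and can be computed in time $M^{O(1)}$.

Let $|S|=B$, let $T$ be the complement of $S$, and put $U_S=V+\sum_{j\in T}c_j<1/4$. Unpolled UTs have $Z_u\le a_u-V<0$. Polled UTs with a zero channel also have $Z_u<0$. We classify realizations by the nonzero entries among the $2B$ polled ones. The value of $\max\{0,Z_1,\dots,Z_M\}$ is as follows.
\begin{itemize}
\item With no nonzero entry, it is $0$.
\item With exactly one, at UT $j$, it is $\alpha_jY-U_S$.
\item With exactly two, both at UT $j$, it is $\alpha_j(Y+Y')-U_S$.
\item With exactly two, at UTs $j\ne k$ and on different antennas, it is $\max\{\alpha_jY,\alpha_kY'\}-U_S$.
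\item With exactly two, at UTs $j\ne k$ and on the same antenna, it is $0$. This is because $c_kY'/\delta\ge1/(64r\delta)>9/4\ge\alpha_jY$, and likewise with the two UTs interchanged.
\end{itemize}
Three or more nonzero entries occur with probability $O(M^3\delta^3)$, and the value is always at most $9/2$. Since $2\E\max\{\alpha_jY,\alpha_kY'\}=\alpha_j+\alpha_k+D_{jk}$, we obtain
\begin{equation}\label{eq:Fexp}
F(S)=\ell_1\sum_{j\in S}\alpha_j-\ell_0U_S+\pi_2\sum_{\{j,k\}\subseteq S}D_{jk}+O(M^3\delta^3).
\end{equation}

\subsection*{Part III: Recovering an Independent Set}

Below, $K_1,K_2,K_3$ do not depend on $S$. We have
\[
\sum_{\{j,k\}\subseteq S}D_{jk}=K_1-\sum_{j\in T}D_j+\sum_{\{j,k\}\subseteq T}D_{jk}.
\]
Substituting this and \eqref{eq:cj} into \eqref{eq:Fexp} gives
\[
F(S)=K_2-\frac{\pi_2\theta}W\sum_{j\in T}(rx_j^2-2yx_j)+\pi_2\sum_{\{j,k\}\subseteq T}D_{jk}+O(M^3\delta^3).
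\]
Let $e(T)$ be the number of edges inside $T$. Use \eqref{eq:Djk}, the bound $\pi_2\ge\delta^2/2$, and the identity
\[
\sum_{\{j,k\}\subseteq T}(x_j-x_k)^2=r\sum_{j\in T}x_j^2-\Big(\sum_{j\in T}x_j\Big)^2 .
\]
The result is
\begin{equation}\label{eq:final}
F(S)=K_3-\frac{\pi_2\theta}W\bigg[\Big(\sum_{j\in T}x_j-y\Big)^2+\frac{2e(T)}m+\mathrm{err}(T)\bigg],
\end{equation}
where
\[
\mathrm{err}(T)=O\Big(\frac{M^2R^3}W+M^2\theta RW^2+\frac{M^3\delta W}\theta\Big)=O\Big(\frac1{mM}\Big).
\]
For large $M$, therefore, $|\mathrm{err}(T)|\le1/(4m)$.

Take $n=9Wm/(\delta^2\theta)$. Then $n=M^{O(1)}$ and $\Gamma/n\le\pi_2\theta/(Wm)$. For each $y$, run the assumed algorithm and enlarge its output to size $B$, which does not lower $F$. Accept if, for some $y$, the complement of the resulting set is independent.

An acceptance is always correct. Conversely, suppose that $T_0$ is an independent set of size $r$, and consider $y=\sum_{j\in T_0}x_j$. By \eqref{eq:final}, every $S$ of size $B$ with $e(T)\ge1$ satisfies
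\[
F(S)\le F^*-\frac{3\pi_2\theta}{2Wm}<F^*-\frac\Gamma n .
\]
So for this $y$ the complement of the returned set is independent, and we accept.

The reduction makes $M^{O(1)}$ calls, each with $z=M^{O(1)}$ and $\kappa\le144r$. This proves both (a) and (b). \hfill$\square$

\section*{Appendix D: Performance Bounds}

\subsection*{Part I: Proof of Corollary~\ref{cor:net}}

Given the selection guarantee, this is the drift-plus-penalty argument of \cite{Neely}, with delay treated as a bounded perturbation as in \cite{LAD}. Put $\rho_u=\lambda_u+\nu_uN_0$ and
\begin{equation}\label{eq:D}
\Theta_u=\rho_u+(1+\nu_u)\Pp\sum_i\|\h_{i,u}\|^2,\qquad D^2=\max_u\E[\Theta_u^2]<\infty .
\end{equation}
Under any policy, $A_u+\mu_u\le\Theta_u$, and $\Theta_u[t]$ is independent of the past.

For a vector $\mathbf q\ge0$, define
\[
J_i(\mathbf q)=\sum_{u:i(u)=i}\Big(q_u|\w_u^H\h_{i,u}|^2-\sum_{v\ne u}\nu_vq_v|\w_u^H\h_{i,v}|^2-V\|\w_u\|^2\Big).
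\]
Regrouping the interference terms gives
\begin{equation}\label{eq:identity}
\sum_uq_u(\lambda_u-\gamma_u)+V\sum_iP_i=\sum_uq_u\rho_u-\sum_iJ_i(\mathbf q).
\end{equation}

Let $F_i^*(\mathbf q)$ be the optimum \eqref{eq:problem} at SCBS $i$ for queue-lengths $\mathbf q$. Conditioning on the past, the randomness of the policy and all received reports replaces $\h_{i,u}\h_{i,u}^H$ by $\sigma_{i,u}\hat\X_u$. So, for $\mathbf q$ determined by the past, every policy satisfies
\[
\E[J_i(\mathbf q)\mid\text{past}]\le\Pp F_i^*(\mathbf q).
\]
Polling $S$ and applying the eigenvector beamformer for $\mathbf q$ gives conditional expectation exactly $\Pp F(S)$.

Fix a deterministic $\mathbf q$ and average \eqref{eq:identity} over time. Do this first for feasible policies whose power approaches $P'_{\inf}$, and then for the policy with slack $\epsilon$. We obtain, for every $\mathbf q\ge0$,
\begin{equation}\label{eq:dual}
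\sum_uq_u\rho_u-\Pp\sum_iF_i^*(\mathbf q)\le\min\Big\{VP'_{\inf},\ VN\Pp-\epsilon\sum_uq_u\Big\}.
\end{equation}

For any beamformers, $|J_i(\mathbf q)-J_i(\mathbf q')|\le\sum_u\Theta_u|q_u-q'_u|$. Hence $\E[J_i(\mathbf q)\mid\text{past}]$ is $D$-Lipschitz in $\mathbf q$ for the $\ell_1$ norm. The same holds for its maximum over decision rules, which is $\Pp F_i^*(\mathbf q)$.

Since $|Q_u[t+1]-Q_u[t]|\le\Theta_u[t]$, the queue vector used by SCBS $i$ is at expected $\ell_1$ distance at most $M\tau D$ from $\mathbf Q[t]$. Apply the Lipschitz bound twice at each SCBS, together with \eqref{eq:eta}. Under Algorithm~\ref{alg:joint}, this gives
\begin{equation}\label{eq:delay}
\sum_i\E J_i(\mathbf Q[t])\ge\Pp\sum_i\E F_i^*(\mathbf Q[t])-\eta\sum_u\E Q_u[t]-2NM\tau D^2 .
\end{equation}

Let $\Psi[t]=\frac12\sum_uQ_u[t]^2$. Squaring \eqref{eq:queue} yields
\[
\E\big[\Psi[t+1]-\Psi[t]\big]\le\tfrac12MD^2+\sum_u\E\big[Q_u[t](\lambda_u-\gamma_u[t])\big].
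\]
Combining this with \eqref{eq:identity}, \eqref{eq:dual} and \eqref{eq:delay},
\[
\E\big[\Psi[t+1]-\Psi[t]\big]+V\sum_i\E P_i[t]\le C+\eta\sum_u\E Q_u[t]+\min\Big\{VP'_{\inf},\ VN\Pp-\epsilon\sum_u\E Q_u[t]\Big\}.
\]
Sum over $t<T$. The second term of the minimum gives the queue-length bound. The first term, combined with that bound, gives the power bound.

The second term also gives $\E\Psi[T]\le T(C+VN\Pp)$, so $\E Q_u[T]=O(\sqrt T)$. By \eqref{eq:queue}, $\sum_{t<T}(\lambda_u-\gamma_u[t])\le Q_u[T]$. Hence $\bar\gamma_u\ge\lambda_u$. \hfill$\square$

\subsection*{Part II: Proof of Proposition~\ref{prop:unstable}}

Poll the two UTs alternately, and serve the unpolled one at power $\Pp$, orthogonally to the reported channel. This causes no interference and delivers mean signal power $\Pp$. So $\bar\gamma_u=\Pp/2-\nu N_0=\lambda+\epsilon$, which proves feasibility.

Now consider $AlgF$. Put $\beta=2/\nu<1$ and $\Phi=\max\{Q_1+\beta Q_2,\ Q_2+\beta Q_1\}$. By symmetry, suppose that $Q_1[t]\ge Q_2[t]$ and that UT 1 is polled. Then $\Phi[t]=Q_1[t]+\beta Q_2[t]$, and \eqref{eq:queue} gives
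\[
\Phi[t+1]-\Phi[t]\ge(A_1-\mu_1)+\beta(A_2-\mu_2).
\]
Given the past and the report, the expectation of the right side is as follows.
\begin{itemize}
\item If the SCBS is idle, it is $(1+\beta)\rho$.
\item If UT 1 is served, the beam is parallel to $\g_1$. The signal power is $2\Pp$, and the mean interference at UT 2 is $\Pp$. The expectation is $(1+\beta)\rho-2\Pp+\beta\nu\Pp=(1+\beta)\rho$.
\item If UT 2 is served, then $Q_1\ge Q_2>0$ and the beam is orthogonal to $\g_1$. The expectation is $(1+\beta)\rho-\beta\Pp$.
\end{itemize}
The assumption $\rho>2\Pp/(\nu+2)$ says that $(1+\beta)\rho-\beta\Pp>0$. Therefore
\[
\E\big[Q_1[t]+Q_2[t]\big]\ge\E\Phi[t]\ge t\big((1+\beta)\rho-\beta\Pp\big),
\]
which grows linearly in $t$. \hfill$\square$

\end{document}
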